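# THE PRICE OF HIGHER ORDER ACCURACY IN THE PARTIALLY LINEAR REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

We determine, over all tests and at every polynomial order, how much local power a test for a scalar slope in the partially linear model must give up for its null rejection probability to be uniformly close to the nominal level. The design is fixed and mildly separated, the regression functions are smooth enough for root-$n$ estimation, and the errors are independent with more than two moments. We find an explicit exponent $\rho$ such that a size error of $n^{-a+o(1)}$ is compatible with exactly those power functions of the normal shift experiment that have the right level and whose derivatives of positive order below $a/\rho$ vanish at the null. The envelope of worst case local power is therefore a step function of $a$. Its first two steps are the usual one-sided and two-sided tests. At the $k$th step, for large $k$, alternatives become detectable at about $\sqrt{2k}$ standard errors. With identically distributed errors, $\rho$ depends only on smoothness and dimension, and further linear regressors are allowed. Otherwise $\rho$ solves a linear programme that also involves the error moments.

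KEYWORDS: Partially linear regression, error in rejection probability, higher order accuracy, power envelope, limit experiment, Markov moment problem.

## 1. INTRODUCTION

In the partially linear model of Engle, Granger, Rice and Weiss (1986), a response depends linearly on a regressor of interest and in an unknown way on $P$ controls:

$$y=\beta x+\theta(Z)+\epsilon\ ;\quad x=g(Z)+\eta. \tag{1}$$

Our concern is with tests about $\beta$. Robinson (1988) showed that least squares applied to nonparametric residuals is $\sqrt n$ consistent and asymptotically normal, so that the resulting $t$-test has the correct size in the limit. Linton (1993) asked how good this approximation is. Take regression functions of smoothness $q$ and the bandwidth that minimises mean squared error. He found that the mean of the studentised statistic is displaced at order $n^{-\mu}$ and its variance at order $n^{-2\mu}$, where $\mu=(4q-P)/\{2(4q+P)\}<1/2$. As remedies he proposed undersmoothing, a degrees of freedom adjustment, and Edgeworth size corrections.

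This leaves open how far such remedies can be taken. In smooth parametric problems, Edgeworth correction and bootstrap iteration reduce the size error to any power of $1/n$ and leave the limiting power unchanged; see Beran (1988) and Hall (1992). One would like to know whether this remains true when functions have to be estimated and, if it does not, what accuracy costs.

We answer both questions under the assumptions of Section 3. Let $\pi(b)$ be the limiting power of a level $\alpha$ test against alternatives $b$ standard errors from the null, and suppose that $\pi-\alpha$ has a zero of order $k$ at the origin. We prove that the smallest uniform size error among all tests with this limiting power is

$$n^{-k\rho+o(1)}.$$

If $\theta$ and $g$ have smoothness $s$ and $t$ and the errors are identically distributed, then $\rho=(s+t)/P-1/2$. For heterogeneous errors $\rho$ is given by (7) below. No Cramér condition is needed, nor any moments beyond some order greater than two.

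Three consequences follow. Firstly, the size error of the usual one-sided test can be reduced to about $n^{-\rho}$ with no loss of limiting power, and that of the two-sided test to about $n^{-2\rho}$. For $s=t=2$, $P=1$ and identically distributed errors these exponents are $7/2$ and $7$, whereas $\mu=7/18$. Secondly, no correction that preserves limiting power can do better. Thirdly, any greater polynomial accuracy can be bought at a price in power, which we compute exactly. With several controls this price is already due at orders of accuracy that are taken for granted in parametric work.

Earlier higher order theory for semiparametric tests studies particular statistics; see Nishiyama and Robinson (2005) and Cattaneo, Farrell, Jansson and Masini (2025). Golubev and Härdle (2002) and Dalalyan, Golubev and Tsybakov (2006) obtain second order bounds over all procedures, but for estimation risk. The work closest to ours is that of Hall and Jing (1995), who introduced minimax coverage error for one-sided intervals for a mean, and of Calonico, Cattaneo and Farrell (2022), who study it within a class of Wald intervals for local polynomial regression. Kuchibhotla, Balakrishnan and Wasserman (2024) obtain coverage errors that are quadratic in median bias, using intervals wider than the Wald interval; see also Paul and Kuchibhotla (2024). A separate literature controls over-rejection alone; see Armstrong and Kolesár (2018). We know of no earlier characterisation of the power that is compatible with a given order of accuracy.

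Section 2 defines our criteria and constructs the tests. The assumptions are in Section 3 and the characterisation in Section 4. Section 5 derives the power envelope, Section 6 gives numerical values, and Section 7 concludes. All proofs are in the Appendix.

Throughout, $N$ is a standard normal variable, $\varphi$ is its density, $\Rightarrow$ is convergence in distribution, and $\alpha\in(0,1)$ is fixed.

## 2. TESTING

We observe $(y_i,x_i,Z_i)$, $i=1,\dots,n$, from (1), with $x_i$ scalar, and test $\beta=0$. The hypothesis $\beta=\beta_0$ is handled by replacing $y$ with $y-\beta_0x$. Write $m$ for the nuisance parameter, which consists of $\theta$, $g$ and the error distributions. It ranges over the set $\mathcal M_n$ defined in Section 3. Put

$$D_n=n^{-1}\sum_iE\eta_i^2\ ;\quad V_n=n^{-1}\sum_iE\eta_i^2E\epsilon_i^2\ ;\quad \sigma_n=V_n^{1/2}/D_n,$$

so that $\sigma_n/\sqrt n$ is the asymptotic standard error of semiparametric least squares. A test is a function $\psi_n$ of the data with values in $[0,1]$. Its size error and local power are

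$$e_n=\sup_{m\in\mathcal M_n}|E_{0,m}\psi_n-\alpha|\ ;\quad \pi_n(b,m)=E_{b\sigma_n/\sqrt n,\,m}\,\psi_n. \tag{2}$$

As in the Edgeworth and bootstrap literature, errors in either direction count. The tests are *accurate to order* $a$ if $e_n\le n^{-a+o(1)}$. They have *limiting power* $\pi$ if $\sup_m|\pi_n(b,m)-\pi(b)|\to0$ for every real $b$.

For $k\ge1$, let $\Pi_k$ be the set of functions $\pi(b)=E\psi(N+b)$, with $\psi:\mathbb R\to[0,1]$ measurable, such that $\pi(b)=\alpha+O(|b|^k)$ as $b\to0$. We have $\pi^{(j)}(0)=E[\psi(N)He_j(N)]$, where $He_j$ is the $j$th Hermite polynomial. Hence $|\pi^{(j)}(0)|\le\sqrt{j!}$, and $\pi\in\Pi_k$ if and only if

$$E[\{\psi(N)-\alpha\}p(N)]=0\quad\text{for all polynomials }p\text{ of degree less than }k. \tag{3}$$

We now construct a test with a prescribed limiting power $\pi$. Let $\ell=\lceil\log n\rceil$, $\delta=1/\ell$ and $\omega=\exp\sqrt{\log n}$. An integer $q$ and a number $\vartheta\in[0,1]$ will be specified in Section 4.

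*Residuals.* Divide $[0,1]^P$ into cubes of side $1/\lceil(n/\ell^4)^{1/P}\rceil$. Within each cube form as many disjoint blocks of $\ell^3$ observations as possible. The remaining $O(n/\ell)$ observations are discarded. Arrange the data of block $r$ in arrays $X_r$ and $Y_r$ with $\ell$ rows and $\ell^2$ columns. The polynomials in $Z$ of degree less than $q$, evaluated along one row, form a subspace of $\mathbb R^{\ell^2}$. Let $M_r$ be the orthogonal projection whose kernel is the sum of these $\ell$ subspaces. Thus every row is residualised by the same matrix. Lei and Bickel (2021) and Wen, Wang and Wang (2022) use a related device to preserve exchangeability.

*Scores.* Fix an odd function $\chi$ with bounded second derivative such that $|\chi|\le1$, $0\le\chi'\le1$, and $\chi(z)=z$ for $|z|\le1/2$. Write $[z]_T=T\chi(z/T)$, applied to arrays entry by entry. Let

$$T_y=\omega(\sqrt n/\omega^3)^{\vartheta}\ ;\quad T_x=\omega(\sqrt n/\omega^3)^{1-\vartheta}.$$

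Let $H$ be the $\ell$ by $\ell$ matrix that subtracts column means, and let $\langle\cdot,\cdot\rangle$ be the entrywise inner product. The score of block $r$ is

$$\xi_r=n^{-1/2}\big\langle H[X_rM_r]_{T_x},\,H[Y_rM_r]_{T_y}\big\rangle. \tag{4}$$

*The test.* Assign each block independently to a pilot sample with probability $\delta$. Put $\widehat V=\delta^{-1}\sum_{\rm pilot}\xi_r^2$. For the other blocks put $\zeta_r=\xi_r/\widehat V^{1/2}$, or zero if $\widehat V=0$. Define

$$\Psi(\zeta)=\Big[\prod_r\Big(1+\zeta_r\frac{d}{db}\Big)\pi\Big](0)=\sum_{A}\pi^{(|A|)}(0)\prod_{r\in A}\zeta_r, \tag{5}$$

where $A$ ranges over all sets of non-pilot blocks. Our test $\psi_n$ is

$$\widetilde\psi=\delta\alpha+(1-\delta)\Psi(\zeta), \tag{6}$$

clipped to $[0,1]$ and averaged over the pilot assignment.

The point of (5) is that it is affine in each score. Given the pilot, its expectation depends on the scores only through their means, so skewness, kurtosis and lattice effects are absent at every order. Products of this kind go back to McLeish (1974). Related ones are used in testing by betting, where Martinez-Taboada and Ramdas (2026) obtain Gaussian efficiency for bounded data.

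## 3. ASSUMPTIONS

Fix real numbers $J,L>2$ and a constant $\Gamma>\max\{E|N|^J,E|N|^L\}$.

A1. *The points $Z_i\in[0,1]^P$ are nonrandom and may depend on $n$. For every $\gamma>0$, all but $o(n)$ of them are at distance at least $n^{-(1+\gamma)/P}$ from every other design point.*

The separation condition holds for regular grids. By Markov's inequality and the Borel–Cantelli lemma along powers of two, it also holds for almost every sequence of independent draws from a bounded density. We use it only for lower bounds.

A2. *The $2n$ errors $\epsilon_i,\eta_i$ are independent, with means zero and variances at least $1/\Gamma$. Furthermore, $E|\epsilon_i|^J\le\Gamma$ and $E|\eta_i|^L\le\Gamma$.*

The errors may be discrete, and their distributions may vary arbitrarily with $i$. Linton (1993) allows heterogeneity when treating the estimator, but assumes identical distributions for the studentised statistic. The distinction turns out to matter, so we also consider the smaller model.

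A2′. *A2 holds, the $\epsilon_i$ are identically distributed, and so are the $\eta_i$.*

Let $\mathcal G_s$ be the Hölder ball of smoothness $s$ and radius $\Gamma$ on $[0,1]^P$. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $\Gamma$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $\Gamma$.

A3. *$\theta\in\mathcal G_s$ and $g\in\mathcal G_t$, where $s,t>0$ and $s+t>P/2$.*

When $s=t=q$, the last condition is $\mu>0$. The set $\mathcal M_n$ consists either of all $m$ satisfying A2 and A3, or of all $m$ satisfying A2′ and A3.

## 4. ACCURACY AND LOCAL POWER

### 4.1 The Attainable Power Functions

Under A2, define

$$\rho=\max\Big\{u+v:\ 0\le u\le\frac sP,\ \ 0\le v\le\frac tP,\ \ \frac u{J-1}+\frac v{L-1}\le\frac12\Big\}-\frac12. \tag{7}$$

Under A2′, define instead

$$\rho=\frac{s+t}P-\frac12. \tag{8}$$

Both numbers are positive. In the test of Section 2 take $q\ge\max\{s,t\}$. Under A2 take $\vartheta=2u/(J-1)$, where $(u,v)$ solves (7). Under A2′ any $\vartheta$ will do.

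THEOREM 1. *Assume A1, A3, and either A2 or A2′, with the corresponding $\rho$. Let $a>0$ and $k=\lceil a/\rho\rceil$.*

(1.1) *If tests that are accurate to order $a$, even along a subsequence, have limiting power $\pi$, then $\pi\in\Pi_k$.*

(1.2) *Conversely, for every $\pi\in\Pi_k$, the test of Section 2 has limiting power $\pi$ and $e_n\le n^{-k\rho+o(1)}$. There is also a nonrandomised test with these properties. This part holds for every fixed design in $[0,1]^P$.*

REMARK: The theorem says that the null hypothesis contains distributions that act on every test like a local alternative with $b\approx n^{-\rho}$. They produce a size error of about $|\pi(n^{-\rho})-\alpha|$. Every other source of error can be removed.

The usual one-sided test has $\pi'(0)\ne0$. The usual two-sided test has $\pi'(0)=0$ and $\pi''(0)\ne0$. Since members of $\Pi_1$ are analytic, we obtain the following.

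COROLLARY: *Under the conditions of Theorem 1, the smallest size error is $n^{-\rho+o(1)}$ among tests with the limiting power of the usual one-sided test. It is $n^{-2\rho+o(1)}$ among tests with the limiting power of the usual two-sided test. Tests that are accurate to every order can have no limiting power other than the constant $\alpha$.*

Under A2′, therefore, the familiar orders of accuracy, $1/2$ for one-sided and $1$ for two-sided tests, are available without loss of power if and only if $s+t\ge P$. This is twice the smoothness required by A3.

### 4.2 The Role of Moments

Formula (7) has a simple interpretation. To keep any one observation from dominating the statistic, the two truncation levels must have a product below $\sqrt n$. Truncating the residual of $y$ at $n^{u/(J-1)}$ leaves it with a bias of $n^{-u}$. Nothing is gained by making this smaller than the smoothing bias $n^{-s/P}$. The same applies to $x$, and the two biases multiply. Theorem 1 shows that no test improves on the best division of the factor $\sqrt n$ between the two equations.

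Light tails in one equation can thus compensate for heavy tails in the other. Take $s=t=2$ and $P=1$. Then $\rho=1/2$ when $J=L=3$, $\rho=2$ when $J=3$ and $L=9$, and $\rho=7/2$ when $J=L\ge9$. With identically distributed errors the centring in (4) cancels the truncation bias, and $\rho=7/2$ for all $J,L>2$.

REMARK: Under A2′ the lower bound uses only standard normal errors. Under A2 it uses variance functions of the form $\text{constant}-\theta(Z)^2$ and $\text{constant}-g(Z)^2$. The loss in (7) is therefore not caused by rough heteroskedasticity.

### 4.3 Further Linear Regressors

Now let

$$y_i=\beta x_i+\beta_2^Tw_i+\theta(Z_i)+\epsilon_i\ ;\quad w_i=g_w(Z_i)+\eta_{wi}, \tag{9}$$

where $w_i$ has fixed dimension $d$ and $\beta_2$ is an unrestricted part of the nuisance parameter. Tests of a linear combination of slopes take this form after reparameterisation.

THEOREM 2. *Assume A1, A2′ and A3, and let the components of $g_w$ belong to $\mathcal G_t$. Let the vectors $(\eta_i,\eta_{wi})$ be independent and identically distributed with mean zero, and independent of the $\epsilon$'s. Suppose that their covariance matrix has eigenvalues at least $1/\Gamma$, and that each coordinate has $L$th absolute moment at most $\Gamma$. Redefine $\sigma_n^2=E\epsilon_i^2/E\widetilde\eta_i^2$, where $\widetilde\eta_i$ is the residual from the population regression of $\eta_i$ on $\eta_{wi}$. Then Theorem 1 holds in model (9) with $\rho$ given by (8). In the test, the kernel of $M_r$ is enlarged by all $d\ell$ rows of the arrays of $w$ in block $r$.*

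## 5. HIGHER ORDER OPTIMALITY

Theorem 1 reduces the search for the most powerful accurate test to a problem about one normal observation. This is a Markov moment problem (Karlin and Studden (1966)), and its solution does not depend on the distance to the alternative.

THEOREM 3. *For each $k\ge1$ there are unique points $c_1<\dots<c_k$ such that the indicator of*

$$R_k=\{z:(z-c_1)\cdots(z-c_k)>0\}$$

*satisfies (3). Let $\pi_k^*(b)=\Pr[N+b\in R_k]$. Under the conditions of Theorem 1 or Theorem 2, with $k=\lceil a/\rho\rceil$, all tests that are accurate to order $a$ satisfy*

$$\limsup_{n\to\infty}\ \inf_{m\in\mathcal M_n}\pi_n(b,m)\le\pi_k^*(b) \tag{10}$$

*for every $b>0$, and also for every $b<0$ when $k$ is even. One sequence of tests, accurate to order $a$, attains the bound for all these $b$ at once. Furthermore, $\pi_{k+1}^*(b)<\pi_k^*(b)$ for every $b>0$.*

The envelope is thus constant between consecutive multiples of $\rho$, and falls strictly as $a$ passes each of them. The regions $R_1$ and $R_2$ are the usual one-sided and two-sided critical regions. Hence an investigator who cares only about positive alternatives, but wants accuracy of an order in $(\rho,2\rho]$, can guarantee no more than the power of the two-sided test. For $k\ge3$ the region $R_k$ has bounded components. We regard these tests as benchmarks and do not recommend their use.

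The next result gives the cost of very high accuracy.

THEOREM 4. *For every $\varepsilon\in(0,1)$, as $k\to\infty$,*

$$\sup_{0\le b\le(1-\varepsilon)\sqrt{2k}}|\pi_k^*(b)-\alpha|\to0\ ;\quad \inf_{b\ge(1+\varepsilon)\sqrt{2k}}\pi_k^*(b)\to1.$$

For large $a$, the smallest effect that tests accurate to order $a$ can detect uniformly is therefore about $\sqrt{2a/\rho}$ standard errors.

## 6. NUMERICAL VALUES

Table 1 gives the solutions of (3) for $\alpha=0.05$, rounded to two decimals. It also gives the order of accuracy $k\rho$ under A2′ with $s=t=2$, for one control and for six.

TABLE 1. THE FIRST FOUR STEPS OF THE ENVELOPE

| $k$ | $R_k$ | $\pi_k^*(3)$ | $k\rho$, $P=1$ | $k\rho$, $P=6$ |
|---|---|---|---|---|
| 1 | $z>1.64$ | 0.91 | 7/2 | 1/6 |
| 2 | $\lvert z\rvert>1.96$ | 0.85 | 7 | 1/3 |
| 3 | $-0.40<z<-0.29$ or $z>2.55$ | 0.67 | 21/2 | 1/2 |
| 4 | $\lvert z\rvert<0.06$ or $\lvert z\rvert>2.80$ | 0.58 | 14 | 2/3 |

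With one control, a great deal of accuracy is free. With six controls, even a size error of $n^{-1/2}$ lowers the power that can be guaranteed at three standard errors from 0.91 to 0.67.

## 7. CONCLUSIONS

Under our assumptions, requiring higher order accuracy in the partially linear model amounts to imposing finitely many linear constraints in the limit experiment. Their number is determined by the order required and by the single exponent $\rho$. This settles how far size correction can go without a loss of power, and what it costs to go further.

The results have limits. Size errors are determined up to factors $n^{o(1)}$. The envelope concerns worst case power, so it does not exclude gains at particular non-normal error distributions. Further linear regressors are treated only for identically distributed errors. Finally, the tuning constants of Section 2 were chosen to shorten the proofs, and we make no claim about their performance in small samples.

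## APPENDIX

Part A establishes the properties of the test and constructs least favourable mixtures. Part B deduces the theorems.

The letters $c,C$ denote positive constants that do not depend on $n$ or $m$ and may change between appearances. The sample size is taken to be large. We write $\|\cdot\|$ for the Euclidean norm of an array and put $\kappa=\ell^3/\omega$. Note that $\omega=n^{o(1)}$ and $\ell^C\omega^{-c}\to0$. A sequence is *negligible* if it is smaller than every power of $1/n$.

### A. PRELIMINARY LEMMAS

#### A.1 Properties of the Polynomial Test

LEMMA 1: *Let $\pi(b)=E\psi(N+b)$ with $0\le\psi\le1$. Let $\zeta_r$ be finitely many real numbers, $S=\sum\zeta_r$, and $\tau=1-\sum\zeta_r^2>0$. Then*

$$|\Psi(\zeta)-E\psi(S+\sqrt\tau N)|\le C\tau^{-2}\sum|\zeta_r|^3.$$

PROOF. We have $\Psi(\zeta)=\int\psi p$, where $p=\prod_r(1-\zeta_r\,d/dz)\varphi$. The Fourier transform of $p(\cdot+S)$ is $W(\lambda)e^{-\tau\lambda^2/2}$, where

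$$W(\lambda)=\prod_rf(\lambda\zeta_r)\ ;\quad f(z)=(1+iz)e^{-iz-z^2/2}.$$

For real $z$ we have $|f(z)|\le1$ and $f'(z)=-iz^2e^{-iz-z^2/2}$. Hence $|W'(\lambda)|\le\lambda^2\sum|\zeta_r|^3$ and $|W(\lambda)-1|\le|\lambda|^3\sum|\zeta_r|^3$.

Let $\Delta$ be the difference between $p(\cdot+S)$ and the $N(0,\tau)$ density. Its transform is $(W-1)e^{-\tau\lambda^2/2}$. This function and its derivative have $L^2$ norms at most $C\tau^{-7/4}\sum|\zeta_r|^3$. By Cauchy–Schwarz, $\int|\Delta|\le C\{\int(1+z^2)\Delta^2\}^{1/2}$. Plancherel's identity completes the proof. ∎

LEMMA 2: *Let $\pi\in\Pi_k$, and form $\psi_n$ by (5) and (6) from any independent variables $\xi_r$. Suppose that $|\xi_r|\le\kappa$, $V=\sum E\xi_r^2\in[c,C]$, and $B=\sum|E\xi_r|\le C$. Then, uniformly under these conditions:*

*(i) $E\psi_n=\pi(V^{-1/2}\sum E\xi_r)+o(1)$.*

*(ii) If $B\le\delta$, then $|E\psi_n-\alpha|$ is at most $CB^k$ plus a negligible term.*

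PROOF. Let $\sum'$ denote summation over non-pilot blocks, and let $\mathcal F$ be generated by the assignment and the pilot scores. Define the events

$$\Omega_1=\Big\{|\widehat V-V|\le\delta^2,\ \big|{\textstyle\sum'}E\xi_r^2-(1-\delta)V\big|\le\delta^2\Big\}\ ;\quad \Omega_2=\Big\{\big|{\textstyle\sum'}\xi_r^2-(1-\delta)V\big|\le\delta^2\Big\}.$$

Then $\Omega_1\in\mathcal F$. Each of the three sums has independent terms in $[0,\kappa^2/\delta]$ and is compared with its mean, which is at most $V$. By Bernstein's inequality, the events fail with probability at most $C\exp(-c\delta^5/\kappa^2)$, which is negligible.

On $\Omega_1\cap\Omega_2$ we have $\tau=\delta+O(\delta^2)$ and $\sum'|\zeta_r|^3\le C\kappa$. The bound of Lemma 1 is then $o(\delta)$. Therefore $\widetilde\psi\in[0,1]$, and there is no clipping.

On $\Omega_1$, and conditionally on $\mathcal F$, the $\zeta_r$ are independent. Their means $\mu_r$ and their total variance $\bar v$ satisfy $\sum'|\mu_r|\le CB$ and $\bar v=1-\delta+O(\delta^2)$. Here we used $\sum'\mu_r^2\le C\kappa$.

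(i) Let $\psi^\delta(z)=E\psi(z+\sqrt\delta N)$. The laws $N(0,\tau)$ and $N(0,\delta)$ are within $O(\delta)$ in total variation, so $\widetilde\psi=\psi^\delta(S)+O(\delta)$ on $\Omega_1\cap\Omega_2$. The third derivative of $\psi^\delta$ is bounded by $C\delta^{-3/2}$. Replacing the $\zeta_r$ one at a time by normal variables with the same means and variances gives, on $\Omega_1$,

$$E[\psi^\delta(S)\mid\mathcal F]=E\big[\psi\big({\textstyle\sum'}\mu_r+\sqrt{\bar v+\delta}\,N\big)\mid\mathcal F\big]+O(\kappa\delta^{-3/2}).$$

The pilot carries an expected share $\delta$ of $B$, so $\sum'\mu_r=V^{-1/2}\sum E\xi_r+o_P(1)$. Normal laws are continuous in total variation as functions of their parameters, and (i) follows.

(ii) By (5) and conditional independence, on $\Omega_1$,

$$|E[\Psi(\zeta)\mid\mathcal F]-\alpha|=|\Psi(\mu)-\alpha|\le\sum_{j\ge k}\sqrt{j!}\,\frac{(CB)^j}{j!}\le CB^k. \tag{11}$$

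It remains to control the effect of clipping on $\Omega_1\setminus\Omega_2$. Write $\Psi(\zeta)=\sum_AC_A\prod_{r\in A}(\zeta_r-\mu_r)$. The inequality $\binom{j+l}{l}(1-\delta/2)^j(\delta/2)^l\le1$ shows that, for $|A|=j$,

$$|C_A|\le\sum_{l\ge0}\sqrt{(j+l)!}\,\frac{(CB)^l}{l!}\le\frac{\sqrt{j!}}{(1-\delta/2)^{j/2}}\sum_{l\ge0}\frac{(CB\sqrt{2/\delta})^l}{\sqrt{l!}}\le\frac{C\sqrt{j!}}{(1-\delta/2)^{j/2}}.$$

The centred products are orthogonal, and the second moments of those of degree $j$ sum to at most $\bar v^j/j!$. Hence, on $\Omega_1$,

$$E[\Psi(\zeta)^2\mid\mathcal F]\le C\sum_{j\ge0}\Big(\frac{\bar v}{1-\delta/2}\Big)^j\le\frac C\delta.$$

By Cauchy–Schwarz, $E[(1+|\widetilde\psi|)1_{\Omega_1\setminus\Omega_2}]$ is negligible. Together with (11) and the bound on $\Pr[\Omega_1^c]$, this proves (ii). ∎

#### A.2 Properties of the Scores

LEMMA 3: *Assume A3 and either A2 or A2′, and let $\beta=b\sigma_n/\sqrt n$ with $b$ fixed. The scores (4) are independent and bounded by $\kappa$. Uniformly in $m$ and in the design,*

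$$\sum E\xi_r^2=V_n+o(1)\ ;\quad \sum E\xi_r=bV_n^{1/2}+o(1)\ ;\quad \sum|E\xi_r|=O(1).$$

*If $b=0$, then $\sum|E\xi_r|\le n^{-\rho+o(1)}$.*

PROOF. The bound $\kappa$ follows from $T_xT_y=\sqrt n/\omega$. We drop the block index and the truncation levels, and write $\boldsymbol\theta,\boldsymbol g,\boldsymbol\epsilon,\boldsymbol\eta$ for the arrays of the corresponding quantities. Since $M$ annihilates the Taylor polynomials along every row,

$$\|\boldsymbol\theta M\|\le\ell^Cn^{-s/P}\ ;\quad \|\boldsymbol gM\|\le\ell^Cn^{-t/P}. \tag{12}$$

First let $b=0$. Then $X$ and $Y$ are independent, so $\sqrt nE\xi=\langle HE[XM],HE[YM]\rangle$.

Under A2, each entry $z$ of $YM$ has $E|z|^J\le\ell^C$, and $|[z]_T-z|\le|z|1\{|z|>T/2\}$. With $(u,v)$ solving (7), our choice of $\vartheta$ gives

$$\|E[YM]\|\le\ell^C(n^{-s/P}+T_y^{1-J})\le n^{-u+o(1)}\ ;\quad \|E[XM]\|\le\ell^C(n^{-t/P}+T_x^{1-L})\le n^{-v+o(1)}.$$

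Under A2′, the rows of $E[\boldsymbol\epsilon M]$ are equal, so $HE[\boldsymbol\epsilon M]=0$. Truncation is a contraction, so $\|HE[YM]\|\le\|\boldsymbol\theta M\|$. Likewise $\|HE[XM]\|\le\|\boldsymbol gM\|$. In both cases, summing over at most $n$ blocks proves the last assertion.

For general $b$, let $Y^0=Y-\beta X$, and let $\xi^0$ be the score computed from $Y^0$. The map $X\mapsto HXM$ is an orthogonal projection whose kernel has dimension $O(\ell^2)$. Together with (12), this gives

$$E\|HXM-\boldsymbol\eta\|^2=o(\ell^3). \tag{13}$$

Unless one of $\|X\|,\|Y\|,\|Y^0\|$ exceeds $\omega/2$, nothing is truncated, and

$$\sqrt n\,\xi^0=\langle HXM,\boldsymbol\epsilon+\boldsymbol\theta M\rangle\ ;\quad \sqrt n(\xi-\xi^0)=\beta\|HXM\|^2.$$

The exceptional event has probability at most $\ell^C\omega^{-2}$. Both sides of the first equation are always bounded by $\|X\|\|Y^0\|$, and both sides of the second by $|\beta|\|X\|^2$. Since $J,L>2$, Hölder's inequality shows that the exceptional event contributes at most $\ell^C\omega^{-c}$ to the expectations of $\|X\|^2\|Y^0\|^2$ and $\|X\|^2$. Using (12), (13) and the independence of $\boldsymbol\epsilon$ from the regressors, we obtain

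$$nE(\xi^0)^2=\sum_{i\in\rm block}E\eta_i^2E\epsilon_i^2+o(\ell^3)\ ;\quad \sqrt nE(\xi-\xi^0)=\beta\Big\{\sum_{i\in\rm block}E\eta_i^2+o(\ell^3)\Big\}.$$

Also $\sum_rE|\xi_r-\xi_r^0|=O(1)$, and hence $\sum_rE(\xi_r-\xi_r^0)^2=O(\kappa)$. There are at most $n/\ell^3$ blocks, and they contain all but $o(n)$ observations. Summing, and using $\sum|E\xi_r^0|\to0$, proves the remaining assertions. ∎

LEMMA 4: *Under A2 there is a statistic $U\in[0,1)$, computed from $\ell^4$ of the $x_i$, whose distribution function differs from the uniform one by a negligible amount, uniformly in $m$.*

PROOF. Let $R=\ell^2$. Take $R$ disjoint groups $I_1,\dots,I_R$ of $R$ observations each, and let $U$ be the fractional part of $\sum_{j=1}^R2^{-j}\sum_{i\in I_j}x_i$. By A2 and a Taylor expansion, there is $c_0\in(0,1)$ such that $|Ee^{i\lambda x_l}|\le1-\lambda^2/(4\Gamma)$ for all $l$ and $|\lambda|\le c_0$.

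Let $f_h$ be the $h$th Fourier coefficient of the law of $U$. For $1\le h\le2^{R/2}$, some group enters $f_h$ at a frequency in $(c_0/2,c_0]$, so $|f_h|\le e^{-cR}$. The Erdős–Turán inequality (Niederreiter and Philipp (1973)) bounds the distance from the uniform distribution function by $C(1/K+\sum_{h\le K}|f_h|/h)$, for any integer $K\geq1$. Take $K=\lfloor2^{R/2}\rfloor$. ∎

#### A.3 Least Favourable Mixtures

Fix $\gamma\in(0,1)$, and let $I$ index the separated points of A1. Put

$$\bar\theta=cn^{-(1+\gamma)s/P}\ ;\quad \bar g=cn^{-(1+\gamma)t/P}.$$

Place a smooth bump of radius $n^{-(1+\gamma)/P}/3$ at each of these points. If $c$ is small, any values $|\theta(Z_i)|\le\bar\theta$ and $|g(Z_i)|\le\bar g$ for $i\in I$, with zeros at the other design points, are then attained by functions satisfying A3.

In the next lemma, the correlated signs follow Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Moving a mean by a rare outlier goes back to Bahadur and Savage (1956). To obtain (7) we need outliers at many scales in both equations.

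LEMMA 5: *Under the conditions of Theorem 1 there is a law $Q$ of the data of the form $y_i=N_i+d_i$, $x_i=N_i'+d_i'$. Here all $4n$ variables are independent, $N_i$ and $N_i'$ are standard normal, and $\max_iE(d_i^2+d_i'^2)\to0$. The pairs with $i\in I$ have a common density $F(x)G(y)$, and there is a function $\nu=FG\varsigma+\nu_0$ of $(x,y)$ such that:*

*(i) The law of $(x_i,y_i+\beta x_i)_{i\le n}$ is a mixture over $m$ of the laws with parameter $(\beta,m)$. The weights do not depend on $\beta$. All the $m$ involved have the same $\sigma_n$, which tends to one.*

*(ii) For $i\in I$, $E\varsigma(x_i,y_i)=0$ and $E\{\varsigma(x_i,y_i)-N_iN_i'\}^2\to0$. Also $\int|\nu_0|=o(n^{-1/2})$.*

*(iii) If $0\le\lambda\le n^{-1/2-\rho-C_0\gamma}$, replacing $FG$ by $FG+\lambda\nu$ at every $i\in I$ gives a mixture of null laws. The constant $C_0$ does not depend on $\gamma$.*

PROOF UNDER A2′. Let the errors be $N_i$ and $N_i'$. For $i\in I$ let $d_i=\theta(Z_i)=\pm\bar\theta$ and $d_i'=g(Z_i)=\pm\bar g$, with independent fair signs. Let both vanish for $i\notin I$. Giving the two signs at a point the correlation $\lambda/(\bar\theta\bar g)\le1$ changes the density to $FG(1+\lambda\varsigma)$, where

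$$\varsigma(x,y)=\tanh(\bar gx)\tanh(\bar\theta y)/(\bar g\bar\theta).$$

Take $\nu_0=0$. Then (i) and (iii) are immediate, and (ii) follows from symmetry and dominated convergence.

PROOF UNDER A2. For an integer $K$, define the scales

$$U_j=\bar\theta^{-j/\{K(J-1)\}}\ ;\quad U_j'=\bar g^{-j/\{K(L-1)\}},\qquad j=0,\dots,K.$$

Fix $K$ so large that the ratios of consecutive scales are at most $n^\gamma$. For $1\le j\le K$, let $d_i$ take each of the values $\pm U_j$ with probability $\frac12n^{-\gamma}U_j^{-J}$, and let it be zero otherwise. Then $E|d_i|^J=Kn^{-\gamma}\to0$. Define $d_i'$ in the same way from $U_j'$ and $L$. Taking $\theta=g=0$, with error densities $G$ and $F$, gives (i).

Define the odd functions

$$G_0(y)=\frac{[y]_{n^\gamma}G(y)}{E(y_i[y_i]_{n^\gamma})}\ ;\quad G_j(y)=\frac{\varphi(y-U_j)-\varphi(y+U_j)}{2U_j},\quad1\le j\le K.$$

Each satisfies $\int yG_j=1$. We have $\int|G_0|\le2$ and $|G_0|\le2n^\gamma G$. For $j\ge1$ we have $\int|G_j|\le1/U_j$ and $|G_j|\le n^\gamma U_j^{J-1}G$. Put $\Delta_j=G_j-G_{j+1}$ for $j<K$, and $\Delta_K=G_K$. Then

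$$\sum_j\Delta_j=G_0\ ;\quad \int|\Delta_j|\le3/U_j\ ;\quad |\Delta_j|\le A_jG,\quad\text{where }A_j=3n^{\gamma J}U_j^{J-1}.$$

Thus $G\pm\Delta_j/A_j$ are probability densities. Since $\Delta_j$ is odd, they have the same absolute moments as $G$. Their means are zero for $j<K$, and are $\pm1/A_K$ for $j=K$, where $1/A_K\le\bar\theta$. Their variances tend to one and their central absolute $J$th moments to $E|N|^J<\Gamma$. Each is therefore a permissible null density of $y_i$ for $i\in I$. Define $F_l$, $\Delta_l'$ and $A_l'$ for $x$ in the same way.

Let $\mathcal S=\{(j,l):U_jU_l'\le n^{1/2+\gamma}\}$, and put

$$\nu(x,y)=\sum_{(j,l)\in\mathcal S}\Delta_l'(x)\Delta_j(y).$$

The sum over all pairs is $F_0(x)G_0(y)$. The omitted terms have total $L^1$ norm $O(n^{-1/2-\gamma})$. Hence (ii) holds with $\varsigma=F_0G_0/(FG)$, because the independent factors $F_0/F$ and $G_0/G$ have mean zero and approach $N_i'$ and $N_i$ in mean square.

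Next, $FG+\Delta_l'\Delta_j/(A_jA_l')$ is the average of the two permissible product densities

$$(F+\Delta_l'/A_l')(G+\Delta_j/A_j)\quad\text{and}\quad(F-\Delta_l'/A_l')(G-\Delta_j/A_j).$$

So $FG+\lambda\nu$ is a mixture of permissible product densities whenever $0\le\lambda\sum_{\mathcal S}A_jA_l'\le1$. The components can be chosen independently across $i\in I$.

Finally, for $(j,l)\in\mathcal S$ write $U_j^{J-1}=n^u$ and $(U_l')^{L-1}=n^v$. Then $(u,v)/(1+2\gamma)$ is feasible in (7). Hence

$$\sum_{\mathcal S}A_jA_l'\le9(K+1)^2n^{\gamma(J+L)+(1+2\gamma)(\rho+1/2)},$$

which gives (iii). ∎

LEMMA 6: *Under the conditions of Theorem 1, suppose that $e_n\le n^{-a+o(1)}$ along a subsequence. Then there are a further subsequence, a function $\pi\in\Pi_k$, and probability weights on $\mathcal M_n$, such that the weighted average of $\pi_n(b,m)$ converges to $\pi(b)$ for every real $b$.*

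PROOF. Choose $\gamma$ so that $(k-1)(\rho+C_0\gamma)<a$, and work under $Q$. We begin with the usual representation argument (van der Vaart (1998), Chapter 15). Let $S_n=n^{-1/2}\sum N_iN_i'$. Along a further subsequence, $(\psi_n,S_n)\Rightarrow(\psi_\infty,N)$. Put $\psi(z)=E[\psi_\infty\mid N=z]$ and

$$\pi(b)=E[\psi_\infty e^{bN-b^2/2}]=E\psi(N+b).$$

With $\beta=b\sigma_n/\sqrt n$, consider

$$\Lambda_n=\exp\Big(\beta\sum x_iN_i-\frac{\beta^2}2\sum x_i^2\Big)\ ;\quad \Lambda_n^*=\prod_{i\in I}\Big(1+\frac{b\,\varsigma_i}{\sqrt n}\Big),$$

where $\varsigma_i=\varsigma(x_i,y_i)$. By Lemma 5(ii) and $|I|/n\to1$, we have

$$n^{-1/2}\sum\varsigma_i=S_n+o_P(1)\ ;\quad n^{-1}\sum\varsigma_i^2=1+o_P(1)\ ;\quad \max|\varsigma_i|=o_P(\sqrt n).$$

For real $b$, both $\Lambda_n$ and $\Lambda_n^*$ therefore equal $\exp(bS_n-b^2/2)+o_P(1)$.

Both sequences are uniformly integrable. The first is nonnegative and has mean one, as does its limit. The second satisfies $E|\Lambda_n^*|^2\le e^{C|b|^2}$, a bound that also holds for complex $b$ and for every partial product. Hence $E\psi_n\Lambda_n$ and $E\psi_n\Lambda_n^*$ both tend to $\pi(b)$. Now $\Lambda_n$ is the likelihood ratio of slope $\beta$ to slope zero when the $d_i$ are also observed. By Lemma 5(i), $E\psi_n\Lambda_n$ is the required average of $\pi_n(b,m)$.

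It remains to show that $\pi\in\Pi_k$. Let $f_n(b)$ be the integral of $\psi_n$ against the measure obtained from $Q$ on replacing $FG$ by $FG+b\nu/\sqrt n$ at every $i\in I$. This is a polynomial in $b$. Expanding the product in powers of $\nu_0$ gives, for complex $b$,

$$|f_n(b)-E\psi_n\Lambda_n^*|\le e^{C|b|^2}\Big\{\Big(1+\frac{|b|}{\sqrt n}\int|\nu_0|\Big)^n-1\Big\}\to0.$$

Thus the $f_n$ are bounded on compact subsets of the complex plane and converge to $\pi$ on the real line. By Vitali's theorem, all their derivatives converge locally uniformly.

By Lemma 5(iii), $|f_n(b)-\alpha|\le e_n$ for $0\le b\le b_n=n^{-\rho-C_0\gamma}$. In particular $\pi(0)=\alpha$. For $1\le j<k$, take the $j$th difference of $f_n$ with step $b_n/j$. By the mean value theorem there is $\widetilde b_n\in[0,b_n]$ with

$$|f_n^{(j)}(\widetilde b_n)|\le(2j/b_n)^je_n\to0.$$

Hence $\pi^{(j)}(0)=0$. ∎

### B. PROOF OF THEOREMS

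PROOF OF THEOREM 1

(1.1) If the tests have limiting power $\pi$, every average of $\pi_n(b,m)$ over $m$ converges to $\pi(b)$. Lemma 6 gives $\pi\in\Pi_k$.

(1.2) By A2, $V_n$ is bounded away from zero and infinity. Lemma 3 therefore verifies the conditions of Lemma 2. Part (i) of that lemma gives the limiting power, and part (ii) gives $e_n\le n^{-k\rho+o(1)}$.

For a nonrandomised version, set aside the observations of Lemma 4 before forming the blocks. This does not affect Lemma 3. Reject when $U<\psi_n$. Since $U$ is independent of $\psi_n$, every rejection probability changes by a negligible amount. ∎

PROOF OF THEOREM 2

For necessity, consider the submodel in which $\beta_2=0$ and the $w_i$ are standard normal vectors independent of everything else. Integrating out $w$ gives a test in model (1) with no larger size error. So Lemma 6 remains valid.

For sufficiency we verify Lemma 3. Let $M$ be the original projection of a block and $M^*$ the one with the enlarged kernel. The score is unchanged when linear combinations of $w$ are added to $x$ or $y$. At the cost of changing constants, we may therefore assume that $\beta_2=0$ and that $\eta_i$ is uncorrelated with $\eta_{wi}$. Stack the arrays of $\eta_w$ into a $d\ell$ by $\ell^2$ matrix $W$. Let $M^\circ$ be the value that $M^*$ would take if $g_w=0$, so that $M-M^\circ$ projects onto the row space of $WM$.

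*Conditioning.* We use the small ball method of Koltchinskii and Mendelson (2015). Let $W_j$ be the $j$th column of $W$ and let $z$ be a unit vector. The variable $z^TW_j$ has variance at least $c$ and, by Rosenthal's inequality, a bounded $L$th moment. The Paley–Zygmund inequality gives $\Pr[|z^TW_j-p_j|>c]\ge2c$ for every number $p_j$.

Let $z$ range over unit vectors and $p=(p_j)$ over the kernel of $M$, which has dimension $O(\ell)$. The events above, viewed as sets of pairs $(j,W_j)$, form a Vapnik–Chervonenkis class of dimension $O(\ell)$. By symmetrisation and Sauer's lemma, the expected maximal deviation of their counts over the $\ell^2$ independent columns is $o(\ell^2)$. By the bounded differences inequality, all counts are at least $c\ell^2$, except with the negligible probability $e^{-c\ell^2}$.

Since $\|z^TWM\|=\min_p\|z^TW-p\|$, the smallest singular value of $WM$ is then at least $c\ell$. On this event, (12) applied to $g_w$ gives

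$$\|M^*-M^\circ\|\le\ell^Cn^{-t/P}. \tag{14}$$

*The null mean.* For a nonrandom orthogonal projection $A$, let

$$\mathcal D(A)=E\{[(\boldsymbol\epsilon+\boldsymbol\theta M)A]_{T_y}-[\boldsymbol\epsilon A]_{T_y}\}.$$

Write the difference as an integral of $\chi'$. Since $\chi'$ and $\chi''$ are bounded, both the norm and the Lipschitz constant of $\mathcal D$ are at most $\ell^Cn^{-s/P}$. The rows of $E[\boldsymbol\epsilon A]_{T_y}$ are equal, so conditioning on the regressors gives, under the null,

$$\sqrt nE\xi=E\langle H[XM^*]_{T_x},\mathcal D(M^*)\rangle.$$

By (12) and (14), replacing $(X,M^*)$ with $(\boldsymbol\eta,M^\circ)$ changes this by at most $\ell^Cn^{-(s+t)/P}$. The event on which (14) fails contributes negligibly, by Cauchy–Schwarz.

After the replacement the expectation is zero. Indeed, permuting the $\ell$ rows of the arrays of $(\eta,\eta_w)$ jointly changes neither their law nor $M^\circ$. Hence $E([\boldsymbol\eta M^\circ]_{T_x}\mid M^\circ)$ has equal rows and is annihilated by $H$. This proves the last assertion of Lemma 3.

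*The other assertions.* Their proof applies with $M^*$ in place of $M$ once (13) is checked. By (12), (14), and Hölder's inequality on the exceptional event, it suffices to show that $E\|(M-M^\circ)\eta\|^2=o(\ell^2)$ for each row $\eta$ of $\boldsymbol\eta$, written as a column.

The $d$ entries of $WM\eta$ that come from the same row of observations are $o_P(\ell^2)$. This follows from the law of large numbers, the zero correlation, and the fact that the kernel of $M$ has dimension $O(\ell)$. Each of the other $O(\ell)$ entries has second moment $O(\ell^2)$, by independence. Hence $\|WM\eta\|^2=o_P(\ell^4)$, and the singular value bound gives $\|(M-M^\circ)\eta\|^2=o_P(\ell^2)$. This quantity is at most $\|\eta\|^2$, and $\|\eta\|^2/\ell^2$ is uniformly integrable. Thus (13) holds, and the proof of (1.2) applies. ∎

PROOF OF THEOREM 3

Maximise $E[\psi(N)e^N]$ over tests $\psi$ satisfying (3). Small bounded perturbations of the constant test $\alpha$ show that the prescribed moments are interior to the set of attainable moments. The generalised Neyman–Pearson lemma (Lehmann and Romano (2005), Theorem 3.6.1) then gives a maximiser of the form $1\{e^z>p(z)\}$, with $p$ a polynomial of degree less than $k$.

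By Rolle's theorem, $e^z-p(z)$ has at most $k$ zeros. If it changed sign fewer than $k$ times, some polynomial of degree less than $k$ would have the sign of $\psi-\alpha$ almost everywhere, contradicting (3). The maximiser is therefore the indicator of a set of the form $R_k$.

Now take any set of this form satisfying (3). Let $p_b$ be the polynomial of degree less than $k$ that interpolates $e^{bz}$ at $c_1,\dots,c_k$. By the interpolation remainder formula, $e^{bz}-p_b(z)$ has the sign of $b^k\prod_j(z-c_j)$. Hence, if $b^k>0$ and $\pi\in\Pi_k$ arises from $\psi$,

$$e^{b^2/2}\{\pi_k^*(b)-\pi(b)\}=E[\{1_{R_k}(N)-\psi(N)\}\{e^{bN}-p_b(N)\}]\ge0,$$

with equality only if $\psi=1_{R_k}$ almost everywhere. This proves uniqueness. It also proves the strict decrease, because $\pi_{k+1}^*\in\Pi_k$ and $R_{k+1}$ has one more boundary point than $R_k$.

To obtain (10), apply Lemma 6 along a subsequence that attains the upper limit, and note that an infimum is at most an average. Attainment follows from (1.2) with $\pi=\pi_k^*$. ∎

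PROOF OF THEOREM 4

Let $h_j$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$. Each is a polynomial of degree $j$ times $e^{-z^2/2}$, so (3) says that $\int(\psi-\alpha)h_j=0$ for $j<k$. We use the classical facts $|h_j|\le1$ and $\int z^2h_j^2=j+1/2$, together with the generating function and Mehler's formula (Szegő (1975)):

$$\varphi(z-b)=C\sum_j\sqrt{p_j}\,h_j(z)\ ;\quad \sum_je^{-\lambda j}h_j(z)^2=C_\lambda e^{-z^2\tanh(\lambda/2)}.$$

Here $b\ge0$, $\lambda>0$, and the $p_j$ are the Poisson probabilities with mean $b^2/2$.

By Cauchy–Schwarz, $\int|h_j|\le C\sqrt{j+1}$. Therefore

$$|\pi_k^*(b)-\alpha|\le C\sum_{j\ge k}\sqrt{(j+1)p_j}.$$

If $b\le(1-\varepsilon)\sqrt{2k}$, then $p_j\le e^{-cj}$ for all $j\ge k$. This proves the first assertion.

For the second, let $T=\{|z|>(1+\varepsilon/2)\sqrt{2k}\}$. Choose $\lambda$ so small that $(1+\varepsilon/2)^2\tanh(\lambda/2)>\lambda/2$. Mehler's formula then gives $\int_T|h_j|\le Ce^{-ck}$ for $j<k$. Any $f$ in the span of $h_0,\dots,h_{k-1}$ has coefficients bounded by $\int|f|$. Hence

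$$\int_T|f|\le Cke^{-ck}\int|f|.$$

The functional $f\mapsto(1-\alpha)\int_Tf$ on this span thus has norm $o(1)$ relative to $L^1(T^c)$. By the Hahn–Banach theorem it equals $\int_{T^c}\upsilon f$ for some function $\upsilon$ with $\sup|\upsilon|=o(1)$.

Let $\psi=1$ on $T$ and $\psi=\alpha-\upsilon$ elsewhere. For large $k$ this is a test, and it satisfies (3). By the proof of Theorem 3, $\pi_k^*(b)\ge\Pr[N+b\in T]$. The right side tends to one uniformly in $b\ge(1+\varepsilon)\sqrt{2k}$. ∎
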